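\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\OO}{\mathsf{OPT}}
\newcommand{\Good}{\mathrm{Good}}

\title{A Trichotomy for Online Epsilon Nets\\ and a Gap Theorem for Online Piercing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{online $\varepsilon$-net} problem, a finite weighted point set is given, ranges holding at least an $\varepsilon$-fraction of the weight arrive one at a time, and each must be hit on arrival. Bhore, Dey and Singh (2024) introduced the problem, solved it for intervals, and asked for tight bounds for all concepts of bounded VC-dimension.

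We determine the optimal competitive ratio of every range space of bounded VC-dimension up to logarithmic factors. There are three types, separated by two forbidden tree patterns. In the first, the ratio is independent of $\varepsilon$, and in the second it is $\Theta(\log\frac1\varepsilon)$, in both cases up to a factor polylogarithmic in the offline optimum. In the third, it is at least $\frac1\varepsilon-1$. In particular, for every range space the randomized ratio is either $O(\log^2\frac1\varepsilon)$ or at least $\frac1\varepsilon-1$ for all $\varepsilon$. We also characterize the range spaces in which $\mathrm{poly}(\frac1\varepsilon)$ points, chosen in advance, preserve every optimum up to a constant factor. For boxes, ellipsoids, balls, cubes, half-spaces and orthants, this locates the dimension at which the ratio jumps from $\Theta(\log\frac1\varepsilon)$ to $\Omega(\frac1\varepsilon)$.

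We then turn to \emph{online piercing}, where points may be placed anywhere in the ambient space. For heavy ranges from any class of bounded VC-dimension, the ratio is again either $O(\log^2\frac1\varepsilon)$ or $\Omega(\frac1\varepsilon)$.
\end{abstract}

\section{Introduction}

The theory of VC-dimension starts from a dichotomy. A range space either shatters arbitrarily large sets or has only polynomially many traces on each finite set~\cite{VC71,Sauer72}. In the second case, the $\varepsilon$-net theorem of Haussler and Welzl~\cite{HW87} applies. Every finite multiset $\X$ then has a subset of size $O(\frac1\varepsilon\log\frac1\varepsilon)$ that meets all \emph{$\varepsilon$-heavy} ranges, that is, all ranges containing at least $\varepsilon|\X|$ points of $\X$.

Such a net prepares for every heavy range, although the ranges that are actually requested may be hit by far fewer points. In the \emph{online $\varepsilon$-net} problem of Bhore, Dey and Singh~\cite{BDS24}, heavy ranges arrive in sequence, and an algorithm must hit each of them by irrevocably selecting points of $\X$. Its cost is compared with $\OO$, the least number of points of $\X$ that hit the whole sequence. Two competitive ratios are available for every class of bounded VC-dimension. Selecting a full net gives $O(\frac1\varepsilon\log\frac1\varepsilon)$, and online set cover~\cite{AAABN09} gives $O(\log^2|\X|)$. One would like a ratio that is independent of $|\X|$ and polylogarithmic in $\frac1\varepsilon$. The ratio $\Theta(\log\frac1\varepsilon)$ was proved for intervals in~\cite{BDS24}, and tight bounds for all classes of bounded VC-dimension were left as an open problem.

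The difficulty is that the weight of a range need not lie anywhere near the optimal point that hits it. That point may have negligible weight, and identifying it can take $\log|\X|$ requests. We show that one explicit pattern accounts for all cases in which this difficulty cannot be overcome.

\paragraph{Continuous Setup.} In \emph{online piercing}, both the algorithm and the optimum may use any point of the ambient space. Nested intervals rule out a bounded ratio, so one usually assumes that the objects are fat and of comparable size~\cite{DJKS24,BDS24}. Heaviness is a substitute for these assumptions that makes sense in every range space, and we study piercing under this assumption alone.

\subsection{Related Work}

\paragraph{$\varepsilon$-net.} The offline bound $O(\frac1\varepsilon\log\frac1\varepsilon)$ is tight in general~\cite{KPW92}, and already for half-spaces in $\IR^4$~\cite{PT13}. For axis-aligned rectangles, the worst-case size is $\Theta(\frac1\varepsilon\log\log\frac1\varepsilon)$~\cite{AES10,PT13}. In the online setting, the closest work is~\cite{BDS24}. Besides the result for intervals, it states polylogarithmic ratios for rectangles and for boxes in $\IR^3$ when $\varepsilon$ exceeds a constant. That analysis compares the algorithm with the worst-case net size of~\cite{PT13}. Our Theorem~\ref{thm:geo} shows that, against the optimum of the presented sequence, these ratios cannot be extended to small $\varepsilon$.

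\paragraph{Online Piercing \& Hitting.} Alon et al.~\cite{AAABN09} gave a deterministic $O(\log|\X|\log|\R|)$-competitive algorithm for hitting arbitrary ranges from a known family $\R$. The ratio $\Theta(\log|\X|)$ was obtained by Even and Smorodinsky~\cite{ES14} for intervals, half-planes and unit disks, and by De, Singh and T\'oth~\cite{DST25} for squares. Zhou, Cao and Zhang~\cite{ZCZ26} recently gave a randomized $O(\log|\X|)$-competitive algorithm for disks, and for all range spaces with sparse Delaunay graphs. All these bounds grow with $|\X|$.

\paragraph{Learning Theory.} Forbidden binary trees characterize mistake bounds in online learning~\cite{Lit88}, also when the feedback is a set of acceptable labels~\cite{RST23}. There the learner may change its hypothesis for free. Here it pays for every point it ever selects, and it competes with many points at once.

\subsection{Our Contributions}

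\paragraph{Online $\varepsilon$-net.} A range space \emph{contains a tree} if there is a point for each leaf and a range for each non-root node, such that each range contains exactly the leaf points below its node. The tree is \emph{anchored} if, for each depth, a further point lies in all ranges of that depth and in no other range of the tree. Our main result, Theorem~\ref{thm:main}, is the following classification of all range spaces.

\begin{center}
\begin{tabular}{clll}
\toprule
Type & Complete binary trees & Anchored ones & Randomized competitive ratio\\
\midrule
I & bounded height & bounded height & $O(\log^2(2\,\OO))$\\
II & every height & bounded height & $\Omega(\log\frac1\varepsilon)$ and $O(\log\frac2\varepsilon\cdot\log(2\,\OO))$\\
III & every height & every height & at least $\frac1\varepsilon-1$\\
\bottomrule
\end{tabular}
\end{center}

The lower bounds hold with $\OO=1$. Our deterministic algorithms lose a further factor $O(\log^2(2\,\OO))$. Since $\OO$ is at most the size of a net, Types I and II have randomized ratio $O(\log^2\frac2\varepsilon)$ and deterministic ratio $O(\log^4\frac2\varepsilon)$. In Type III with bounded VC-dimension, selecting a full net is optimal up to a factor $O(\log\frac2\varepsilon)$. No range space has a ratio such as $\varepsilon^{-1/2}$: beating $\frac1\varepsilon-1$ for a single value of $\varepsilon$ implies a polylogarithmic ratio for all values.

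Theorem~\ref{thm:static} shows that $\X$ can be replaced in advance by $\mathrm{poly}(\frac1\varepsilon)$ points, at a constant loss, exactly when the Delaunay graphs exclude a complete bipartite graph. Together with~\cite{ZCZ26}, this gives the tight ratio $\Theta(\log\frac1\varepsilon)$ for disks, squares and half-spaces in $\IR^3$. In contrast, rectangles, unit balls in $\IR^3$ and half-spaces in $\IR^4$ are of Type III (Theorem~\ref{thm:geo}).

\paragraph{Online piercing set.} Theorem~\ref{thm:pierce} proves a gap between $O(\log^2\frac2\varepsilon)$ and $\Omega(\frac1\varepsilon)$ for piercing heavy ranges of bounded VC-dimension. Its proof turns any algorithm that saves a sufficiently large constant factor at one scale into a polylogarithmic algorithm at all scales.

\paragraph{Technique.} We never try to locate an optimal point. A minimax argument shows that, when a tree is forbidden, any long enough sequence of ranges through a common point has a prefix from which one can guess a point in several of the later ranges. We collect the guesses made from all short subsequences of the input. We then apply the $(p,q)$-theorem to the ranges, each restricted to the guesses made \emph{before it arrived}. This shows that the guesses contain a constant-factor solution whose points are available in time.

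Several ingredients are borrowed. The $(p,q)$-theorem is Matou\v{s}ek's version~\cite{Mat04} of the theorem of Alon and Kleitman~\cite{AK92}. That theorem and minimax duality were used to obtain compression schemes by Chernikov and Simon~\cite{CS15} and by Moran and Yehudayoff~\cite{MY16}, respectively. Experts indexed by short subsequences appear in~\cite{BPS09}. The weight doubling follows~\cite{BG95,AAABN09}, and the rounding uses reservoir sampling~\cite{Vit85} and the logarithmic method~\cite{BS80}.

\section{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. A \emph{range space} $\Sigma=(\U,\R)$ is a set $\U$, possibly infinite, with a family $\R$ of subsets. The \emph{trace} of a range $r$ on $S\subseteq\U$ is $r\cap S$. The \emph{VC-dimension} is the largest size of a set all of whose subsets are traces. For a nonzero weight function $w\ge0$ on $\U$ with finite support, a \emph{$\delta$-net for $w$} is a subset of the support that meets every range $r$ with $w(r)\ge\delta\, w(\U)$.

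\begin{theorem}[$\varepsilon$-net theorem~\cite{HW87,BEHW89}]\label{thm:net}
Let the VC-dimension be at most $d$, where $d\geq1$, and let $\delta,\gamma\in(0,1]$. A sample of $O(\frac d\delta\log\frac2\delta+\frac1\delta\log\frac2\gamma)$ points, drawn independently with probabilities proportional to $w$, is a $\delta$-net for $w$ with probability at least $1-\gamma$.
\end{theorem}

\begin{theorem}[$(p,q)$-theorem~\cite{Mat04}]\label{thm:pq}
For all integers $d'\ge0$ and $a\ge b\ge2^{d'+1}$, there is a constant $K_0$ with the following property. Consider a finite family of nonempty sets, with repetitions allowed, of VC-dimension at most $d'$. If among any $a$ members some $b$ have a common point, then $K_0$ points hit the whole family.
\end{theorem}

In~\cite{Mat04}, the hypothesis is that the dual shatter function is $o(s^b)$. This holds here because the dual VC-dimension is less than $2^{d'+1}$~\cite{Ass83}.

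A range space of VC-dimension at most $d$ has at most $(s+1)^d$ traces on $s$ points~\cite{Sauer72}. We use two consequences. First, the intersections of $b$ ranges have VC-dimension bounded in terms of $b$ and $d$. Second, for any chain $Y_0\subseteq Y_1\subseteq\cdots$, the sets $r\cap Y_j$ have at most $(s+1)^{d+1}$ traces on $s$ points, so their VC-dimension is at most some $d'=d'(d)$. Whenever a bound $d$ on the VC-dimension is given, we fix
\[
b=2^{d'(d)+1}.
\]

\paragraph{Online $\varepsilon$-Net.} An instance consists of $\varepsilon\in(0,1]$ and a nonempty finite multiset $\X$ of points of $\U$, both known to the algorithm. Multiplicities serve as weights. (Our geometric lower bounds also hold for ordinary sets.) An input is a nonempty finite sequence of $\varepsilon$-heavy ranges; other ranges need no action and are omitted. The algorithm maintains a growing set $\N\subseteq\X$ that hits all ranges seen so far. It is \emph{$f$-competitive} if $\mathbb E|\N|\le f\cdot\OO$ on every fixed input, where $f$ may depend on $\varepsilon$ and $\OO$. We set
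\[
\rho_\Sigma(\varepsilon)=\sup_{\X}\ \inf_{\text{algorithm}}\ \sup_{\text{input}}\ \frac{\mathbb E|\N|}{\OO}.
\]

\paragraph{Online Piercing Set.} The instances and inputs are the same, but both $\N$ and the optimum may use any points of $\U$. We denote the resulting ratio by $\rho^*_\Sigma(\varepsilon)$. To avoid questions of measurability, we assume that the random choice made in each step has finitely many outcomes.

We treat both problems together by writing $G$ for the set of points that may be selected. Thus $G=\U$ for piercing, and $G$ is the set of distinct points of $\X$ for nets. In the latter case only traces on $G$ matter, so we regard $\R$ as a finite family of subsets of $G$.

An algorithm is \emph{lazy} if it acts only when the current range is not hit, and then adds one point of that range. Postponing selections makes any algorithm lazy without increasing its cost.

\paragraph{Trees and Anchors.} Let $\T$ be a finite rooted tree whose root has at least two children and whose leaves all have depth $t$. Every node counts as its own descendant. A \emph{copy} of $\T$ in $\Sigma$ consists of a point $p_\lambda$ for each leaf $\lambda$ and a range $r_v$ for each non-root node $v$, such that
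\[
p_\lambda\in r_v\iff \lambda\text{ is a descendant of }v.
\]
An \emph{anchored copy} also has points $q_1,\dots,q_t$, called \emph{anchors}, such that
\[
q_i\in r_v\iff v\text{ has depth }i.
\]
These conditions force all the points to be distinct. We use the complete binary tree $\B_t$ of height $t$ and, for $t\ge2$, the \emph{spider} $\Sp_t$, which consists of $t$ paths of length $t$ starting at the root. A large enough shattered set carries an anchored copy of $\T$. Hence a range space with no anchored copy of $\T$ has VC-dimension bounded in terms of $\T$.

\section{Online $\varepsilon$-net}

Sections~\ref{sec:pred} and~\ref{sec:kernel} turn a forbidden tree into a small, growing set of candidate points. Section~\ref{sec:alg} gives the online algorithm, and Section~\ref{sec:main} proves the trichotomy. Sections~\ref{sec:static} and~\ref{sec:geo} treat fixed candidate sets and geometric concepts. In the first three subsections, the VC-dimension is at most $d$.

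\subsection{Predictors from Forbidden Trees}\label{sec:pred}

Let $\F=(\F_1,\dots,\F_n)$ be a sequence of subfamilies of $\R$. A \emph{run} of $\F$ is a sequence $\sigma=(r_1,\dots,r_n)$ of ranges $r_i\in\F_i$ that have a common point in $G$. For $0\le j<n$, let $\sigma_{\le j}=(r_1,\dots,r_j)$ and
\[
\Good_j(\sigma)=\{y\in G: y\in r_i\text{ for at least $b$ indices }i>j\}.
\]
Fix a set of times $J\subseteq\{0,\dots,n-1\}$. Below, $\pi$ stands for any sequence of ranges whose length is in $J$.
\begin{itemize}
\item A \emph{weak predictor of advantage $\gamma$} assigns to each $\pi$ a finitely supported probability distribution $\nu_\pi$ on $G$, such that $\sum_{j\in J}\nu_{\sigma_{\le j}}(\Good_j(\sigma))\ge\gamma$ for every run $\sigma$.
\item A \emph{list predictor of width $L$} assigns to each $\pi$ a set $\Lambda(\pi)\subseteq G$ of at most $L$ points, such that for every run $\sigma$ there is $j\in J$ with $\Lambda(\sigma_{\le j})\cap\Good_j(\sigma)\ne\emptyset$.
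\end{itemize}

\begin{lemma}\label{lem:list}
If $\F$ has a weak predictor of advantage $\gamma\in(0,1]$, then it has a list predictor with the same set of times, whose width depends only on $d$, $n$ and $\gamma$.
\end{lemma}

\begin{proof}
Put $\delta=\gamma/(n2^n)$. Let $\Lambda(\pi)$ be a $\delta$-net for $\nu_\pi$ with respect to intersections of $b$ ranges. Theorem~\ref{thm:net} bounds its size as required. For a run $\sigma$, some $j\in J$ satisfies $\nu_{\sigma_{\le j}}(\Good_j(\sigma))\ge\gamma/n$. The set $\Good_j(\sigma)$ is a union of at most $2^n$ intersections of $b$ ranges. One of them has measure at least $\delta$, and therefore meets $\Lambda(\sigma_{\le j})$.
\end{proof}

The next lemma says that a tree is the only obstacle to prediction.

\begin{lemma}\label{lem:tree}
Let $G$ be finite, and let $\T$ have height $t$ and $M$ nodes. Put
\[
\gamma=\frac1{2M^2},\qquad \ell=2bM^2,\qquad n=t\ell,
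\]
and let $J$ consist of the numbers $g\ell$ such that some node of depth $g$ has at least two children. For every $\F=(\F_1,\dots,\F_n)$, at least one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $\F$ has a weak predictor of advantage $\gamma$ with set of times $J$.
\item There are indices $i_1<\dots<i_t$ and a copy of $\T$ in which $r_v\in\F_{i_h}$ for every node $v$ of depth $h\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If there are no runs, then (i) holds. Otherwise, consider the following finite zero-sum game. The maximizer chooses a function $f$ that maps each sequence with length in $J$ to a point of $G$. The minimizer chooses a run $\sigma$. The payoff is the number of $j\in J$ with $f(\sigma_{\le j})\in\Good_j(\sigma)$.

If the value is at least $\gamma$, draw $f$ from an optimal mixed strategy and let $\nu_\pi$ be the distribution of $f(\pi)$. This gives (i). Otherwise, the minimax theorem gives a distribution $\mathcal D$ on runs such that
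\begin{equation}\label{eq:hard}
\Pr_{\sigma\sim\mathcal D}\big[f(\sigma_{\le j})\in\Good_j(\sigma)\big]<\gamma\qquad\text{for every $f$ and every $j\in J$.}
\end{equation}
We use $\mathcal D$ to construct a copy of $\T$ at random.

Going down the tree, give each node $v$ of depth $h$ a sequence $\pi_v$ of $h\ell$ ranges. The root gets the empty sequence. Each child of a node $u$ extends $\pi_u$ by $\ell$ ranges, drawn from $\mathcal D$ conditioned on the prefix $\pi_u$, using fresh randomness. For each leaf $\lambda$, the sequence $\pi_\lambda$ is then a run with distribution $\mathcal D$. Let $p_\lambda$ be the first common point of its ranges in a fixed ordering of $G$.

Independently of all this, choose $i_h$ uniformly from $\{(h-1)\ell+1,\dots,h\ell\}$ for each $h\in[t]$. For a node $v$ of depth $h$, let $r_v$ be the $i_h$-th term of $\pi_v$. Then $r_v\in\F_{i_h}$, and $p_\lambda\in r_v$ whenever $\lambda$ is a descendant of $v$.

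Now suppose that $\lambda$ is not a descendant of $v$. Their lowest common ancestor $u$ has depth $g<h$ and at least two children, so $j=g\ell$ belongs to $J$. Fix a leaf $\lambda'$ below $v$. Given $\pi_u$, the runs $\pi_\lambda$ and $\pi_{\lambda'}$ are independent. Therefore
\[
\Pr\big[p_\lambda\in\Good_j(\pi_{\lambda'})\big]\le\mathbb E\Big[\max_{y\in G}\Pr\big[y\in\Good_j(\pi_{\lambda'})\mid\pi_u\big]\Big]<\gamma,
\]
where we apply~(\ref{eq:hard}) to a function $f$ that selects a maximizing $y$. If $p_\lambda\notin\Good_j(\pi_{\lambda'})$, then $p_\lambda$ lies in fewer than $b$ of the last $\ell$ terms of $\pi_v$. Since $i_h$ is independent of the sequences,
\[
\Pr[p_\lambda\in r_v]<\gamma+\frac b\ell=\frac1{M^2}.
\]
There are fewer than $M^2$ such pairs $(\lambda,v)$. With positive probability, none of these unwanted incidences occurs, and (ii) follows.
\end{proof}

For a tuple $P=(q_1,\dots,q_n)$ of distinct points of $G$, define $\F^P=(\F^P_1,\dots,\F^P_n)$ by
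\[
\F^P_i=\big\{r\in\R: r\cap\{q_1,\dots,q_n\}=\{q_i\}\big\}.
\]

\begin{corollary}\label{cor:pred}
Let $G$, $\T$, $n$ and $J$ be as in Lemma~\ref{lem:tree}. There is $L=L(d,\T)$ such that the following hold, with set of times $J$.
\begin{enumerate}[label=(\alph*)]
\item If $\Sigma$ has no anchored copy of $\T$, then every $\F^P$ has a list predictor of width $L$.
\item If $\Sigma$ has no copy of $\T$, then $(\R,\dots,\R)$ has a list predictor of width $L$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\F^P$, the copy in Lemma~\ref{lem:tree}(ii) would be anchored by $q_{i_1},\dots,q_{i_t}$. So (ii) is impossible in both cases, and Lemma~\ref{lem:list} applies.
\end{proof}

\subsection{Construction of an Online Kernel}\label{sec:kernel}

Fix an instance $(\X,\varepsilon)$. An \emph{online kernel} with parameters $m,c,K\ge1$ assigns to each sequence $r_1,r_2,\dots$ of heavy ranges a chain of nonempty sets $Y_0\subseteq Y_1\subseteq\dots\subseteq G$, where $Y_j$ depends only on $r_1,\dots,r_j$. It must satisfy two conditions.
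\begin{enumerate}[label=(K\arabic*)]
\item $|Y_j|\le(m+j+1)^c$ for all $j$.
\item If $\tau$ points of $G$ hit $r_1,\dots,r_T$, then some set of at most $K\tau$ points meets $r_j\cap Y_{j-1}$ for all but at most $K\tau$ indices $j\in[T]$.
\end{enumerate}

\begin{lemma}\label{lem:kernel}
Suppose that one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item A set $Q\subseteq G$ of $m\ge1$ points hits every heavy range, and $\F^P$ has a list predictor of width $L$ for every tuple $P$ of $n$ distinct points of $Q$.
\item The sequence $(\R,\dots,\R)$ of length $n$ has a list predictor of width $L$, and $m=1$.
\end{enumerate}
Then there is an online kernel with parameters $m,c,K$, where $c$ and $K$ depend only on $d,n,L$. In case (a), condition (K2) holds with no exceptional indices. If all the predictors have $J=\{0\}$, then $Y_j=Y_0$ for every $j$.
\end{lemma}

\begin{proof}
In case (b), let $Q$ consist of an arbitrary point of $G$. Let $Y_j$ be the union of $Q$ and all lists $\Lambda(\pi)$, where $\Lambda$ is one of the given predictors and $\pi$ is a subsequence of $r_1,\dots,r_j$, possibly empty, on which $\Lambda$ is defined. There are at most $m^n$ predictors and at most $(j+1)^n$ subsequences of length less than $n$. Hence $|Y_j|\le m+Lm^n(j+1)^n$, which gives (K1). If $J=\{0\}$, only the empty subsequence is used, so $Y_j=Y_0$.

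For (K2), fix $p\in G$ and let $I_p=\{j\in[T]:p\in r_j\}$. Put $\hat r_j=r_j\cap Y_{j-1}$ and $a=2bn$.

\begin{claim}
Among any $a$ indices in $I_p$, there are $b$ whose sets $\hat r_j$ have a common point.
\end{claim}

\begin{proof}
It suffices to find indices $j_1<\dots<j_n$ among the given ones whose ranges form a run for one of our predictors $\Lambda$. Indeed, for some $h$, a point $y\in\Lambda(r_{j_1},\dots,r_{j_h})$ then lies in $b$ of the ranges $r_{j_i}$ with $i>h$. For each such $i$, we have $y\in Y_{j_i-1}$, and hence $y\in\hat r_{j_i}$.

In case (b), any $n$ of the indices give a run, since their ranges contain $p$.

In case (a), if a point of $Q$ lies in $b$ of the $a$ ranges, then the claim holds because $Q\subseteq Y_0$. Otherwise, choose $q_j\in Q\cap r_j$ for each of the $a$ indices. Join distinct indices $j,j'$ by an edge if $q_j\in r_{j'}$ or $q_{j'}\in r_j$. This graph has at most $a(b-2)$ edges, so its average degree is less than $2b-1$. By Tur\'an's theorem, it has an independent set $j_1<\dots<j_n$ of size $a/(2b)=n$. The points $q_{j_1},\dots,q_{j_n}$ are distinct, and $(r_{j_1},\dots,r_{j_n})$ is a run of $\F^P$ for $P=(q_{j_1},\dots,q_{j_n})$.
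\end{proof}

By the claim, fewer than $a$ of the sets $\hat r_j$ with $j\in I_p$ are empty. In case (a) none is empty, as $Q\subseteq Y_0$. The nonempty ones form a family of VC-dimension at most $d'(d)$. By the claim and Theorem~\ref{thm:pq}, they are hit by $K_0$ points. Taking the union over the $\tau$ points $p$ proves (K2) with $K=\max\{a,K_0\}$.
\end{proof}

\subsection{Online Algorithm for Range Spaces with a Kernel}\label{sec:alg}

Fix an online kernel with parameters $m,c,K$. The constants in this subsection depend only on $d,c,K$.

\paragraph{Online algorithm \textsc{Algo-Kernel}.} The algorithm works in phases with guesses $k=2,4,8,\dots$. Let $T_k$ be the least positive integer $T$ such that
\begin{equation}\label{eq:T}
T>k\log\big(2(m+T+1)^c\big).
\end{equation}
Then $k<T_k=O(k\log(mk))$. Each phase starts a fresh copy of the kernel and feeds it only the ranges that it \emph{records}. After $j$ recorded ranges, it has a weight function $w_j$ on $Y_j$, of total weight $W_j$. The $i$-th point to enter the kernel in the phase gets initial weight $1/i^2$, with ties ordered by a fixed rule. The selected set $\N$ is kept from phase to phase. Algorithm~\ref{alg} describes one phase, and Lemma~\ref{lem:round} specifies how the nets are chosen.

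\begin{algorithm}[htbp]
\caption{The phase of \textsc{Algo-Kernel} with guess $k$}\label{alg}
\begin{algorithmic}[1]
\State Set $j=0$, and let $w_0$ consist of the initial weights on $Y_0$.
\State Extend $\N$ so that it contains a $\frac1k$-net for $w_0$.
\While{$j<T_k$ and a new range $r$ arrives}
  \If{$w_j(r)<W_j/k$}
    \State Add any point of $r\cap G$ to $\N$, and record $r_{j+1}=r$.
    \State Double the weight of every point of $r\cap Y_j$.
    \State Give the points of $Y_{j+1}\setminus Y_j$ their initial weights, and call the result $w_{j+1}$.
    \State Increase $j$ by one, and extend $\N$ so that it contains a $\frac1k$-net for $w_j$.
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness.} A recorded range is hit explicitly. Any other range satisfies $w_j(r)\ge W_j/k$ and is hit by the current net. Note that the weights and the phase boundaries do not depend on $\N$. They are determined by the input alone.

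\paragraph{Growth of the weights.} Each doubling multiplies the total weight by at most $1+1/k$. The initial weights sum to less than $2$, and $W_0\ge1$. Consequently, for $i\le j$,
\begin{equation}\label{eq:W}
W_j\le2e^{j/k}\qquad\text{and}\qquad W_j\le e^{(j-i)/k}(W_i+1)\le2e^{(j-i)/k}W_i.
\end{equation}

\begin{lemma}\label{lem:phase}
A phase with $k\ge4K\cdot\OO$ records fewer than $T_k$ ranges.
\end{lemma}

\begin{proof}
Suppose that it records $T=T_k$ ranges. By (K2), some set of at most $k/4$ points meets $r_j\cap Y_{j-1}$ for at least $T-k/4$ indices $j$. One of these points is doubled at least $4T/k-1$ times, and its initial weight is at least $|Y_T|^{-2}$. By~(\ref{eq:W}),
\[
2^{4T/k-1}\,|Y_T|^{-2}\le W_T\le2\cdot2^{2T/k}.
\]
Hence $T\le k\log(2|Y_T|)$, which contradicts (K1) and~(\ref{eq:T}).
\end{proof}

\begin{lemma}\label{lem:round}
The nets of a phase that records $T$ ranges can be maintained with $O((k+T)\log k)$ points in expectation, or deterministically with $O((k+T)\log^3k)$ points.
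\end{lemma}

\begin{proof}
\emph{Randomized version.} By Theorem~\ref{thm:net}, there is $s=O(k\log k)$ such that $s$ independent samples form a $\frac1k$-net with probability at least $1-\frac1k$. Keep $s$ slots, initially filled by independent samples from $w_0/W_0$. When $w_{j-1}$ changes to $w_j$, replace the content of each slot independently with probability $1-W_{j-1}/W_j$. A replacement is drawn with probabilities proportional to $w_j-w_{j-1}\ge0$. By induction, for each $j$ the slots hold independent samples from $w_j/W_j$.

Add every sampled point to $\N$. By~(\ref{eq:W}), the expected number of replacements is
\[
s\sum_{j=1}^T\Big(1-\frac{W_{j-1}}{W_j}\Big)\le s\ln\frac{W_T}{W_0}\le s\Big(1+\frac Tk\Big).
\]
Whenever the slots fail to form a $\frac1k$-net for $w_j$, also add such a net of size at most $s$, leaving the slots unchanged. This costs at most $(T+1)s/k$ in expectation. The total is $O(s(1+T/k))$.

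\emph{Deterministic version.} Split the indices into epochs $j_0\le j<j_0+k$, where $j_0$ is a multiple of $k$. For one epoch, put $h=1+\log k$ and $\theta=W_{j_0}/(kh)$. Its \emph{pieces} are the function $w_{j_0}$ and the functions
\[
w_{j_0+(u+1)2^i}-w_{j_0+u2^i}\qquad(0\le i<\log k,\ u\ge0)
\]
whose two indices lie in the epoch. When a piece of total weight $\mu\ge\theta$ becomes known, add a $\frac\theta\mu$-net for it to $\N$.

The binary expansion of $j-j_0$ writes $w_j$ as a sum of at most $h$ known pieces. If $w_j(r)\ge W_j/k\ge h\theta$, then $r$ has weight at least $\theta$ in one of them, so $r$ is hit. By~(\ref{eq:W}), every piece has $\mu\le2eW_{j_0}$, so its net has $O(\frac\mu\theta\log k)$ points. For fixed $i$ the pieces telescope, so all pieces together have weight at most $2ehW_{j_0}$. An epoch therefore costs $O(kh^2\log k)$, and there are at most $1+T/k$ epochs.
\end{proof}

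\begin{theorem}\label{thm:alg}
Given an online kernel with parameters $m,c,K$, the randomized version of \textsc{Algo-Kernel} is $O(\log(2m\,\OO)\cdot\log(2\,\OO))$-competitive. The deterministic version is $O(\log(2m\,\OO)\cdot\log^3(2\,\OO))$-competitive.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:round}, the phase with guess $k$ costs $O(k\log(mk)\log k)$ in expectation, including the points added for recorded ranges. In the deterministic version, it costs $O(k\log(mk)\log^3k)$. By Lemma~\ref{lem:phase}, the last guess is at most $8K\cdot\OO$. Summing over the powers of two gives both bounds.
\end{proof}

\subsection{Online $\varepsilon$-net for Arbitrary Range Spaces}\label{sec:main}

\begin{theorem}[Trichotomy]\label{thm:main}
Every range space $\Sigma$ is of exactly one of the following types.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item For some $t$, it has no copy of $\B_t$. Then every instance has a randomized $O(\log^2(2\,\OO))$-competitive algorithm.
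\item It has a copy of every complete binary tree, but for some $t$ it has no anchored copy of $\B_t$. Then every instance has a randomized $O(\log\frac2\varepsilon\cdot\log(2\,\OO))$-competitive algorithm, and $\rho_\Sigma(\varepsilon)\ge\frac12\lfloor\log\frac1\varepsilon\rfloor$ for all $\varepsilon\in(0,1]$.
\item It has an anchored copy of every complete binary tree. Then $\rho_\Sigma(\varepsilon)\ge\lceil\frac1\varepsilon\rceil-1$ for all $\varepsilon\in(0,1]$.
\end{enumerate}
The hidden constants depend only on $t$. The lower bounds hold on inputs with $\OO=1$. The upper bounds hold for deterministic algorithms after multiplication by $\log^2(2\,\OO)$. In Types I and II, we have $\rho_\Sigma(\varepsilon)=O(\log^2\frac2\varepsilon)$.
\end{theorem}

\begin{proof}
An anchored copy is a copy, so exactly one of the three hypotheses holds.

\emph{Upper bounds.} In Types I and II, the VC-dimension is less than $2^t+t$. By Theorem~\ref{thm:net}, there is an $\varepsilon$-net $Q\subseteq\X$ with $\OO\le|Q|=O(\frac1\varepsilon\log\frac2\varepsilon)$. In Type I, Corollary~\ref{cor:pred}(b) and Lemma~\ref{lem:kernel}(b) give an online kernel with $m=1$. In Type II, parts (a) of the same statements give one with $m=|Q|$. All the upper bounds now follow from Theorem~\ref{thm:alg}.

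For the lower bounds, we give a random input with $\OO=1$ and bound the expected cost of every lazy algorithm. Some fixed input is then at least as costly.

\emph{Lower bound in Type II.} This is the nested-interval argument of~\cite{ES14}, with random choices. Let $h=\lfloor\log\frac1\varepsilon\rfloor$, which we may assume is positive. Let $\X$ consist of the leaf points of a copy of $\B_h$. All ranges of the copy are heavy. Present those on the path to a uniformly random leaf, from the top down. By induction, after each step the algorithm holds exactly one point of the current range. The next range misses this point with probability $\frac12$. The expected cost is therefore at least $h/2$.

\emph{Lower bound in Type III.} Let $h=\lceil\frac1\varepsilon\rceil-1<\frac1\varepsilon$, again assumed positive. For a large integer $g$, take an anchored copy of $\B_{hg}$. Let $\X$ contain each leaf point once, and each of the anchors $q_g,q_{2g},\dots,q_{hg}$ with multiplicity $A$. Choose $A$ so large that $A\ge\varepsilon(hA+2^{hg})$. Then every range containing one of these anchors is heavy.

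Choose a uniformly random leaf $\lambda$, let $v_i$ be its ancestor of depth $ig$, and present $r_{v_1},\dots,r_{v_h}$. These ranges are heavy and contain $p_\lambda$. Before step $i$, the algorithm holds fewer than $h$ points. Each lies in an earlier range, so it is either a leaf point or an anchor of depth less than $ig$. Given the past, $v_i$ is uniform among $2^g$ nodes, and each selected point lies in at most one of their ranges. Hence $r_{v_i}$ is already hit with probability at most $h2^{-g}$. The expected cost is at least $h(1-h2^{-g})$, which tends to $h$ as $g\to\infty$.
\end{proof}

\begin{remark}
The algorithm for Type II uses heaviness only through $Q$. It therefore solves online hitting set with ratio $O(\log(2m)\log(2\,\OO))$ whenever some feasible solution of size $m$ is known in advance. Also, taking $\varepsilon=1/|\X|$ shows that ordinary online hitting set has a ratio bounded in terms of $\OO$ alone exactly for the range spaces of Type I.
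\end{remark}

\subsection{Kernels That Are Fixed in Advance}\label{sec:static}

The \emph{Delaunay graph} of a finite set $S\subseteq\U$ has vertex set $S$, and its edges are the traces on $S$ of size two. In an anchored copy of the spider $\Sp_t$, each range contains one leaf point and one anchor, and every such pair occurs. Thus $\Sigma$ has an anchored copy of $\Sp_t$ if and only if some Delaunay graph contains $K_{t,t}$.

\begin{theorem}\label{thm:static}
Suppose that, for some $t\ge2$, no Delaunay graph of $\Sigma$ contains $K_{t,t}$. Then every instance $(\X,\varepsilon)$ has a set $Y\subseteq\X$ of size $(2/\varepsilon)^{O(1)}$ such that every input can be hit by $O(\OO)$ points of $Y$. The constants depend only on $t$.

If there is no such $t$, then for all $\varepsilon\in(0,1)$ and all $s$ there is $\X$ with the following property. For every $Y\subseteq\X$ with $|Y|\le s$, some input with $\OO=1$ cannot be hit by fewer than $\lceil\frac1\varepsilon\rceil-1$ points of $Y$.
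\end{theorem}

\begin{proof}
In the first case, the VC-dimension is less than $2t$. Apply Corollary~\ref{cor:pred}(a) to $\Sp_t$. Only the root branches, so $J=\{0\}$. Now apply Lemma~\ref{lem:kernel}(a), with an $\varepsilon$-net of size $O(\frac1\varepsilon\log\frac2\varepsilon)$ as $Q$, and take $Y=Y_0$.

In the second case, put $h=\lceil\frac1\varepsilon\rceil-1$ and take an anchored copy of $\Sp_u$ with $u>\max\{s,h\}$. Let $\X$ consist of the leaf points and the first $h$ anchors, the latter with a large common multiplicity as in the proof of Theorem~\ref{thm:main}. Some leaf point $p_\lambda$ is not in $Y$. The first $h$ ranges on its path are heavy and have traces $\{p_\lambda,q_1\},\dots,\{p_\lambda,q_h\}$ on $\X$. No point of $Y$ hits two of them.
\end{proof}

\begin{corollary}\label{cor:sparse}
If, for a constant $\kappa$, the Delaunay graph of every finite $S\subseteq\U$ has at most $\kappa|S|$ edges, then $\rho_\Sigma(\varepsilon)=O(\log\frac2\varepsilon)$.
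\end{corollary}

\begin{proof}
For $t>2\kappa$, no Delaunay graph on $2t$ points has $t^2$ edges, so no Delaunay graph contains $K_{t,t}$. Let $Y$ be given by Theorem~\ref{thm:static}. Under the same sparsity hypothesis, Zhou, Cao and Zhang~\cite[Theorem~9]{ZCZ26} give a randomized online hitting set algorithm on $N$ points with ratio $O((1+\kappa)\log(2N))$. Run it on $Y$.
\end{proof}

Any online hitting set algorithm can be run on $Y$ in this way. The algorithms of~\cite{ES14,DST25} give deterministic ratio $O(\log\frac2\varepsilon)$ for half-planes, unit disks and squares. The algorithm of~\cite{AAABN09} gives deterministic ratio $O(\log^2\frac2\varepsilon)$ whenever some $K_{t,t}$ is excluded.

\subsection{Online $\varepsilon$-net for Geometric Concepts}\label{sec:geo}

In this subsection, $D$ is the dimension of the ambient space. Boxes, cubes and ellipsoids are axis-aligned, and an orthant is a translate of $(-\infty,0]^D$.

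\begin{theorem}\label{thm:geo}
For $\varepsilon\in(0,\frac12]$, the optimal randomized competitive ratios for online $\varepsilon$-net in $\IR^D$ are as follows. The lower bounds hold for point sets without repetitions.
\begin{center}
\upshape
\begin{tabular}{lcc}
\toprule
Objects & $\Theta(\log\frac1\varepsilon)$ & between $\frac1\varepsilon-1$ and $O(\frac1\varepsilon\log\frac1\varepsilon)$\\
\midrule
boxes, ellipsoids & $D=1$ & $D\ge2$\\
balls, unit balls, cubes & $D=2$ & $D\ge3$\\
half-spaces, orthants & $D=2,3$ & $D\ge4$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Each object in $\IR^D$ is a section of an object of the same kind in $\IR^{D+1}$. So it suffices to prove each lower bound in the smallest dimension listed.

\emph{The logarithmic cases.} Delaunay graphs of intervals, disks and squares are planar (see~\cite{AU16}). Those of half-spaces in $\IR^3$ have linearly many edges~\cite{CS89}. The same follows for orthants in $\IR^3$, whose traces become half-space traces after a monotone stretching of the coordinates~\cite{PT13}. Corollary~\ref{cor:sparse} gives the upper bounds.

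For the lower bounds, place $2^t$ points on a short segment for intervals and (unit) disks, on a line of slope $-1$ for squares and quadrants, and on a parabola for half-planes. Every block of consecutive points is a trace, so there is a copy of $\B_t$. Theorem~\ref{thm:main} applies.

\emph{The remaining cases.} The upper bound is Theorem~\ref{thm:net}. For every $s$, we construct points $p_1,\dots,p_s,q_1,\dots,q_s$ on which every set
\begin{equation}\label{eq:trace}
\{p_\alpha,\dots,p_\beta\}\cup\{q_i\}\qquad(1\le\alpha\le\beta\le s,\ i\in[s])
\end{equation}
is a trace. For $s=2^t$ this gives an anchored copy of $\B_t$, so the class is of Type III.
\begin{itemize}
\item \emph{Rectangles.} Put $p_j=(-j,\,j-s-1)$ and $q_i=(i,\,s+1-i)$. The rectangle $[-\beta,i]\times[\alpha-s-1,\,s+1-i]$ has trace~(\ref{eq:trace}).

\item \emph{Orthants in $\IR^4$.} Map the preceding points by $(x,y)\mapsto(x,-x,y,-y)$. Traces of rectangles become traces of orthants.

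\item \emph{Cubes in $\IR^3$.} Put $p_j=(-j,\,j-s-1,\,-2s)$ and $q_i=(4s+i,\,2s,\,s+1-i)$. With side length $h=4s+i+\beta$, use the cube
\[
[-\beta,\,4s+i]\times[\alpha-s-1,\,\alpha-s-1+h]\times[s+1-i-h,\,s+1-i].
\]
Its second interval extends above $2s$, and its third extends below $-2s$. The other four facets select~(\ref{eq:trace}), as for rectangles.

\item \emph{Half-spaces in $\IR^4$ and ellipses.} Give $p_j$ the parameter $x=j$, and give $q_i$ the parameter $x=s+i$. Let $f(x)=x^4+c_3x^3+c_2x^2+c_1x+c_0$ have the roots $\alpha-\frac13$, $\beta+\frac13$ and $s+i\pm\frac13$. Then $c_0>0$, and the condition $f\le0$ selects~(\ref{eq:trace}). On the curve $(x,x^2,x^3,x^4)$, this condition is given by a half-space. On the curve $(x,y)=(x,1/x)$, division by $x^2$ turns it into $x^2+c_3x+c_2+c_1y+c_0y^2\le0$, which defines an axis-aligned ellipse.

\item \emph{Unit balls in $\IR^3$.} Take distinct unit vectors $u_1,\dots,u_s$ in the $xy$-plane. We have $\|2u_{i'}-u_i\|>1$ for $i'\ne i$. So, for a small fixed $\theta>0$, the points $q_i=(2-\theta)u_i$ satisfy $\|q_i-u_i\|<1<\|q_{i'}-u_i\|$. Put $p_j=(0,0,j\eta)$, and write $[(\alpha-\frac13)\eta,(\beta+\frac13)\eta]=[z-h,z+h]$. The unit ball centered at $\sqrt{1-h^2}\,u_i+(0,0,z)$ meets the vertical axis in exactly this interval. Its center tends to $u_i$ as $\eta\to0$. For small $\eta>0$, all the sets~(\ref{eq:trace}) are therefore traces.
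\end{itemize}
After slightly enlarging the boxes, cubes and orthants, no point lies on the boundary of a range that we use. This can be preserved when passing to higher dimensions. The copies of an anchor in the proof of Theorem~\ref{thm:main} can thus be replaced by distinct nearby points.
\end{proof}

\begin{remark}
Hyperplanes in $\IR^D$ are of Type I. Along a root-to-leaf path in a copy of $\B_t$, the successive intersections of the ranges form a strictly decreasing chain of nonempty flats, so $t\le D$.

Segments in the plane show that kernels must sometimes grow with the input. Their Delaunay graphs can be complete, so Theorem~\ref{thm:static} rules out a fixed kernel. They are nevertheless of Type II. Collinear points give copies of every $\B_t$. In an anchored copy of $\B_4$, consider the four ranges of depth $3$ below a child $v$ of the root. Each shares two points with $r_v$, so they are collinear. They all contain $q_3$, so two of them cover their union. This is impossible, since each has a leaf point that the others miss.
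\end{remark}

\section{Online Piercing Set Problem}

We now take $G=\U$. An anchored tree no longer gives a lower bound, because the algorithm may use points outside the tree. However, Lemma~\ref{lem:list}, Lemma~\ref{lem:kernel} and Theorem~\ref{thm:alg} did not require $G$ to be finite. We obtain the predictors they need directly from a modestly good algorithm.

\begin{theorem}\label{thm:pierce}
For every $d$ there is $c_d>0$ such that every range space $\Sigma$ of VC-dimension at most $d$ satisfies exactly one of the following.
\begin{enumerate}[label=(\roman*)]
\item $\rho^*_\Sigma(\varepsilon)\ge c_d/\varepsilon$ for all $\varepsilon\in(0,1]$.
\item Every instance of online piercing has a randomized $O(\log\frac2\varepsilon\cdot\log(2\,\OO))$-competitive algorithm and a deterministic $O(\log\frac2\varepsilon\cdot\log^3(2\,\OO))$-competitive algorithm, with constants depending only on $\Sigma$. In particular, $\rho^*_\Sigma(\varepsilon)=O(\log^2\frac2\varepsilon)$.
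\end{enumerate}
\end{theorem}

\begin{proof}
The alternatives exclude each other as $\varepsilon\to0$. Put $c_d=1/(8b)$, and suppose that (i) fails at $\varepsilon_0$. Let $n=\lfloor1/\varepsilon_0\rfloor\ge1/(2\varepsilon_0)$. Then $\rho^*_\Sigma(\varepsilon_0)<n/(4b)$.

Fix a tuple $P$ of $n$ distinct points of $\U$. In the instance $(P,\varepsilon_0)$, every range that meets $P$ is heavy. Each run of $\F^P$ is therefore an input with optimum $1$. Hence some lazy algorithm for this instance has expected cost at most $n/(4b)$ on every run.

For a sequence $\pi$ of length $j\in\{1,\dots,n-1\}$, let $\nu_\pi$ be the distribution of the point that this algorithm adds in step $j$ on input $\pi$. Use a fixed default point if it adds none, or if $\pi$ is not a valid input.

Consider a run $\sigma$. By Markov's inequality, with probability at least $\frac12$ the algorithm selects at most $n/(2b)$ points. Assign each range to a point that hits it at the end of its own step. In this event, some point is assigned at least $2b$ ranges. If that point was added in step $j$, then at least $2b-1\ge b$ of these ranges arrive after step $j$. So $j<n$, and the point belongs to $\Good_j(\sigma)$. The union bound gives
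\[
\sum_{j=1}^{n-1}\nu_{\sigma_{\le j}}(\Good_j(\sigma))\ge\frac12.
\]
By Lemma~\ref{lem:list}, $\F^P$ has a list predictor whose width depends only on $d$ and $n$.

Now take any instance $(\X,\varepsilon)$, and an $\varepsilon$-net $Q$ with $m=O(\frac1\varepsilon\log\frac2\varepsilon)$ points. Lemma~\ref{lem:kernel}(a) gives an online kernel. Since $\OO\le m$, Theorem~\ref{thm:alg} gives (ii).
\end{proof}

\begin{remark}
Both alternatives occur. Unions of two closed intervals satisfy (i). Take $r_v=\{-i\}\cup I_v$ for a node $v$ of depth $i$, where the intervals $I_v\subseteq[0,1]$ are nested along the tree and disjoint at each depth. Every point of $[0,1]$ lies in at most one range of each depth, so the lower bound for Type III also applies to piercing.

Boxes in $\IR^D$ satisfy (ii), although they are of Type III for $D\ge2$. Let $Y$ be the grid spanned by the coordinates of an $\varepsilon$-net $Q$. A heavy box through a point $p$ meets $Q$. In each coordinate, it therefore contains the nearest grid value on at least one side of $p$. So $2^D$ points of $Y$ hit all such boxes, and $Y_j=Y$ is an online kernel of size at most $|Q|^D$.
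\end{remark}

\section{Conclusion}

Bounded VC-dimension does not by itself give a good competitive ratio for online $\varepsilon$-nets. The deciding condition is the absence of tall anchored binary trees, and it separates polylogarithmic ratios from ratios of at least $\frac1\varepsilon-1$. A similar gap holds for piercing.

Some quantitative questions are not settled here. Our bounds are tight up to a constant factor for Types I and II when $\OO$ is bounded, and for the logarithmic cases of Theorem~\ref{thm:geo}. In general, we have not determined the best power of $\log\OO$, or whether deterministic algorithms need a higher power than randomized ones. In Type III, a factor $O(\log\frac1\varepsilon)$ remains between the bounds. Our constants grow rapidly with the height of the forbidden tree, and we have not tried to optimize them or the running time. Finally, it would be interesting to describe the two alternatives of Theorem~\ref{thm:pierce} by an explicit configuration.

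\end{document}
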